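# Deterministic Truthful Rounding for Packing Integer Programs with Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding a linear program is a standard way to approximate a packing problem, but the resulting algorithm is usually not monotone, and so cannot support a truthful mechanism. Lavi and Swamy overcame this at no cost in the approximation ratio by settling for truthfulness in expectation. For deterministic mechanisms, the known general-purpose transformations lose a logarithmic factor.

We study packing integer programs with choices in which the constraints are public and explicitly given, and each agent has a single private value. Let $N$ be the larger of the number of agents and the number of packing constraints. We obtain the following results.

1. Any deterministic polynomial-time algorithm that attains a $1/\alpha$ fraction of the fractional optimum for all valuations, where $\alpha$ is known, can be turned into a deterministic polynomial-time truthful mechanism with approximation ratio $O(\alpha\log\log N)$. The algorithm is used as a black box, and nothing further is assumed about the matrix or the capacities.
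2. Consequently, up to a factor of $O(\log\log N)$, the unification theorem of Azar and Gamzu holds without its monotonicity and choices-consistency hypotheses. We also derive deterministic truthful mechanisms for several scheduling and geometric packing problems.

## 1 Introduction

A mechanism is *truthful* if no agent can gain by misreporting its private data. When that data is a single value for being served, truthfulness amounts to *monotonicity*: a winner who raises its bid must remain a winner. Exact optimization is monotone. Approximation algorithms often are not, and this is a central difficulty of algorithmic mechanism design.

The difficulty is pronounced for algorithms that round a linear program. When a winner raises its bid, the fractional solution moves, and the rounding may then discard that winner. Azar and Gamzu [2] called for deterministic monotone alternatives to such algorithms. They supplied one building block, which combines monotone algorithms for sub-instances of a packing program. The sub-algorithms must still be designed by hand, and all the choices of an agent must lie in the same sub-instance.

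We address the question behind their work. Can *every* rounding algorithm for a packing program be made deterministically truthful at a small cost?

### 1.1 Our results

A *packing integer program with choices* has the form

$$\max\ v\cdot(Cx)\quad\text{subject to}\quad Ax\le b,\quad Cx\le \mathbf 1,\quad x\in\{0,1\}^n .$$

The $n$ columns are partitioned into sets $C_1,\dots,C_\ell$, one per agent, and $C$ is the incidence matrix of this partition. The matrix $A$ has $m$ rows. Both $A$ and $b$ are nonnegative, rational, public and explicitly given. Agent $i$ has a private nonnegative integer value $v_i$ for having one of its columns selected.

An *$\alpha$-verifier* is a deterministic polynomial-time algorithm that, for every nonnegative valuation, finds an integral solution worth at least $1/\alpha$ of the fractional optimum. It need not be monotone.

**Theorem 1.1.** *Given an $\alpha$-verifier and the number $\alpha$, there is a deterministic polynomial-time monotone algorithm with approximation ratio $O(\alpha\log\log N)$, where $N=\max\{m,\ell,4\}$. Hence there is a deterministic polynomial-time truthful mechanism with this ratio.*

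To our knowledge, this is the first deterministic transformation for general packing programs with a sublogarithmic loss. We have not optimized the constants or the running time, and both are large.

**A truthful rounding framework.** We call the verifier only on inputs that do not change when a winner raises its bid. These inputs come from a *stable filter*, which discards agents in such a way that raising a survivor's bid has no effect on the outcome. Repeated filtering yields a list of feasible sets, and we return the first set that is valuable compared with the fractional optimum. The loss is proportional to the number of filtering rounds. The framework appears in Section 3.

**Stable filters.** Progress is measured by the *congestion* $\Gamma$, the factor by which the remaining agents oversubscribe the capacities. Dual prices give a simple filter that halves $\Gamma$, which leads to a logarithmic loss. Our main technical contribution is a filter that reduces $\Gamma$ to $\Gamma^{25/26}$ as long as $\Gamma$ exceeds a polylogarithmic threshold. It breaks ties in favor of a pseudorandom sample of the agents. The sample is selected by a score that measures its usefulness, yet no survivor can change the selection by bidding higher. The filters appear in Section 4.

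**Applications.** Section 5 extends the unification theorem of [2] to non-monotone sub-algorithms and arbitrary partitions of the columns, at the cost of the $O(\log\log N)$ factor. It also treats split-interval scheduling, pseudo-disks and rectangles.

### 1.2 Related work

Mu'alem and Nisan [21] showed that the best of several monotone algorithms is monotone if they are also *bitonic*. Azar and Gamzu [2] replaced bitonicity by a comparison of fractional optima. Briest, Krysta and Vöcking [7] turned pseudo-polynomial algorithms into monotone approximation schemes and designed monotone primal-dual algorithms. Chekuri and Gamzu [12] treated iterative greedy packing.

Lavi and Swamy [19], building on Carr and Vempala [8], converted any $\alpha$-verifier into an $\alpha$-approximate mechanism that is truthful in expectation. Their result also covers multi-parameter agents, which ours does not. Dughmi and Roughgarden [15] gave a randomized conversion for fully polynomial approximation schemes. Lower bounds are known for transformations that see only an allocation oracle [4, 11]. They do not apply here, since we are given the linear program.

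The general deterministic results closest to ours lose a logarithmic factor. Babaioff, Lavi and Pavlov [3] transform an arbitrary algorithm, with a loss logarithmic in the ratio of the largest value to the smallest. Christodoulou, Gkatzelis and Schoepflin [13] gave a deterministic $O(\log\ell)$-approximate clock auction for downward-closed constraints. Dütting, Gkatzelis and Roughgarden [16] showed that deterministic clock auctions cannot achieve $O(\log^{1-\epsilon}\ell)$, even on instances that form a packing program with no integrality gap. Theorem 1.1 therefore requires a different kind of mechanism. With priors or randomization, clock auctions achieve $O(\log\log k)$, where $k$ is the number of maximal feasible sets and may be exponential [17].

We borrow several ideas. Nested elimination comes from deferred-acceptance auctions [20], and stability is a form of non-bossiness [23]. The truncation of values follows [7], and the use of the fractional optimum as a monotone yardstick follows [2]. Letting some agents set prices for others is familiar from random-sampling auctions such as [14].

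## 2 Preliminaries

We first normalize the program. Delete every column that violates a constraint on its own, every row of capacity zero, and every agent left without a column. Scale the rows so that $b=\mathbf 1$. Finally, add a row whose entries all equal $1/\ell$, which is implied by $Cx\le\mathbf 1$. These steps preserve the integral solutions and do not increase the fractional optimum. Now every column $a_j$ is a nonzero vector in $[0,1]^m$. We let $m$, $\ell$ and $N$ refer to the normalized program, and use the following notation.

- $\|\cdot\|$ is the $\ell_1$ norm, $t^+=\max\{t,0\}$, and $v(S)=\sum_{i\in S}v_i$.
- A set of agents is *feasible* if some integral solution serves exactly these agents. Feasible sets are closed under taking subsets, and include all singletons. We store each such set together with a solution that serves it.
- $P=\{Cx: x\ge0,\ Ax\le\mathbf 1,\ Cx\le\mathbf 1\}$ and $\mathrm{OPT}(v)=\max_{z\in P}v\cdot z$. We write $\mathrm{OPT}(v,S)$ for the optimum when the values outside $S$ are set to zero. It is subadditive in $S$.
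- For row prices $y\ge0$, the price of column $j$ is $p_j(y)=y\cdot a_j$. The price of agent $i$ is $\pi_i(y)=\min_{j\in C_i}p_j(y)$.
- The *congestion* $\gamma(S)$ is the minimum of $\max_r(Ax)_r$ over all $x\ge0$ with $x(C_i)=1$ for every $i\in S$. It is subadditive and at most $\ell$. The vector $e_S=\mathbf 1_S/\max\{1,\gamma(S)\}$ lies in $P$.

The minimax theorem and weak duality give, respectively,

$$\gamma(S)=\max_{y\ge0,\ \|y\|=1}\ \sum_{i\in S}\pi_i(y),\tag{1}$$

$$v_i\le\pi_i(y)\ \text{ for all } i\in S\quad\Longrightarrow\quad \mathrm{OPT}(v,S)\le\|y\|.\tag{2}$$

**Definition 2.1.** An algorithm is *monotone* if an agent that it serves is still served after raising its value, all other values being fixed.

**Theorem 2.2** ([21]). *A monotone algorithm becomes a truthful mechanism when each winner is charged its smallest winning bid and losers pay nothing.*

These payments can be found by binary search. We use the verifier only through the following form of the decomposition technique of [8, 19].

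**Claim 2.3.** *Given an $\alpha$-verifier and $z\in P$, one can compute deterministically, in polynomial time, a list $\mathrm{Round}(z)$ of feasible subsets of the support of $z$. For every $v\ge0$, some set $X$ in the list has $v(X)\ge v\cdot z/(2\alpha)$.*

*Proof.* If $z=0$, return the empty set. Otherwise let $Z$ be the support of $z$, and consider the following system in $q\in\mathbb R_+^Z$:

$$q\cdot z=2\alpha,\qquad q(X)\le1\ \text{ for all feasible }X\subseteq Z.$$

If $q$ satisfies the equation, the verifier finds a feasible $X\subseteq Z$ with $q(X)\ge2$. So the verifier is a separation oracle that always finds a violated inequality. The ellipsoid method [18] thus produces polynomially many sets whose inequalities already make the system infeasible. These sets form the list. Given $v$ with $v\cdot z>0$, scale it to satisfy the equation. It then violates the inequality of a listed set. ∎

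The list depends on $z$ and the public data, but not on $v$.

## 3 A Truthful Rounding Framework

In this section, we reduce monotone rounding to the design of a procedure that involves only the linear program.

**Definition 3.1.** A *filter* is a deterministic polynomial-time procedure. Its input is a set $S$ with $\gamma(S)>1$ and values $u_i\in[N^3,N^4]$ for $i\in S$. Its output is a set $S'\subseteq S$ of *survivors* and a vector $z\in P$ supported on $S'$.

- The filter is *stable* if raising the value of a survivor, within the allowed range, leaves $(S',z)$ unchanged.
- It has *loss* $\kappa\ge1$ if $\mathrm{OPT}(u,S\setminus S')\le\kappa\cdot\max\{u\cdot e_S,\ u\cdot e_{S'},\ u\cdot z\}$ on every input.
- It has *depth* $T$ if repeated application always reaches congestion at most $1$ within $T$ calls.

Given such a filter, let $\Lambda=6\kappa(T+1)\alpha$. If all values are zero, we serve nobody. Otherwise we run the following algorithm.

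---

**Algorithm 1** Filter-and-Round$(v)$

1. Start with an empty list $\mathcal L$.
2. **For** $s=0,1,\dots,\lfloor\log_N\max_i v_i\rfloor$:
   - Let $S=\{i:v_i\ge N^s\}$, and let $u_i=N^{3-s}\min\{v_i,N^{s+1}\}$ for $i\in S$.
   - Append $\mathrm{Round}(e_S)$ to $\mathcal L$.
   - **While** $\gamma(S)>1$: apply the filter to $(S,u)$ to get $(S',z)$, append $\mathrm{Round}(z)$ and $\mathrm{Round}(e_{S'})$ to $\mathcal L$, and replace $S$ by $S'$.
3. **Return** the first set $X$ in $\mathcal L$ with $v(X)\ge\mathrm{OPT}(v)/\Lambda$.

---

**Theorem 3.2.** *Given an $\alpha$-verifier and a stable filter with loss $\kappa$ and polynomial depth $T$, Filter-and-Round is a deterministic polynomial-time monotone $\Lambda$-approximation algorithm.*

*Proof.* For the approximation ratio, it suffices to show that some set passes the test in step 3. Let $M$ be the largest value of a set in $\mathcal L$, and let $I_s=\{i:N^s\le v_i<N^{s+1}\}$.

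Consider iteration $s$. We have $N^{s-3}u_i\le v_i$, with equality on $I_s$. By Claim 2.3, every vector rounded in this iteration has $u$-value at most $2\alpha MN^{3-s}$. The initial set splits into at most $T$ discarded sets and a final set $S$ with $\gamma(S)\le1$. The final set satisfies $\mathrm{OPT}(u,S)\le u\cdot e_S$. Subadditivity and the definition of loss therefore give

$$\mathrm{OPT}(v,I_s)\le2\kappa(T+1)\alpha M.$$

Now let $s$ be the last iteration. The agents outside $I_s\cup I_{s-1}$ have total value at most $\ell N^{s-1}\le N^s\le\mathrm{OPT}(v,I_s)$. Hence $\mathrm{OPT}(v)\le\Lambda M$, as required.

For monotonicity, suppose that the returned set $X$ was appended in iteration $s$, and that $i\in X$ raises its value by $\Delta$. Since $v_i\ge N^s$, this value is truncated in all earlier iterations, so they are unaffected. In iteration $s$ the initial set is unchanged, and $u_i$ does not decrease. Agent $i$ survives every filter call made before $X$ is appended. By stability, these calls give the same outputs as before. Thus $\mathcal L$ is unchanged up to and including $X$.

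The value of $X$ grows by $\Delta$, while $\mathrm{OPT}(v)$ grows by an amount in $[0,\Delta]$. So $X$ still passes the test, and every earlier set that does not contain $i$ still fails it. The first set that passes therefore contains $i$. ∎

## 4 Stable Filters

In this section, we construct a stable filter with constant loss and depth $O(\log\log N)$. Subsection 4.1 handles small congestion. Subsection 4.2 explains why that construction cannot simply be accelerated, and Subsections 4.3 and 4.4 handle large congestion.

We will use two facts about convex minimization over a convex domain.

**Claim 4.1.** *Let $F$ and $F'$ be convex, and let $y$ be the lexicographically smallest minimizer of $F$. If $F'-F$ is constant near $y$, then $y$ is the lexicographically smallest minimizer of $F'$.*

*Proof.* The point $y$ minimizes $F'$ locally, hence globally. Suppose $y'$ were a lexicographically smaller minimizer of $F'$. Then the points of the segment from $y$ to $y'$ that are close to $y$ would be lexicographically smaller minimizers of $F$. ∎

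**Claim 4.2.** *Let $Q$ be convex, and let $y$ minimize $Q(y)+\sum_{i\in I}(v_i-\pi_i(y))^+$. Suppose that, for some $\theta>0$, every $h\ge0$ with $\|h\|=\theta$ has $y+h$ in the domain and satisfies $Q(y+h)-Q(y)\le c\|h\|$. Then the set $U=\{i\in I:v_i>\pi_i(y)\}$ has $\gamma(U)\le c$.*

*Proof.* Move from $y$ to $y+th$ for small $t>0$. By convexity, $Q$ increases by at most $tc\|h\|$. Since $\pi_i(y+th)\ge\pi_i(y)+t\pi_i(h)$, the term of each $i\in U$ decreases by at least $t\pi_i(h)$, and no other term increases. Optimality gives $\sum_{i\in U}\pi_i(h)\le c\|h\|$. Now apply (1). ∎

### 4.1 The halving filter

Let $\Gamma=\gamma(S)$, and let $y$ be the lexicographically smallest minimizer over $y\ge0$ of

$$\frac{\Gamma}{2}\|y\|+\sum_{i\in S}(u_i-\pi_i(y))^+.\tag{3}$$

This is a linear program. The *halving filter* returns $S'=\{i\in S:u_i>\pi_i(y)\}$ and $z=0$.

**Theorem 4.3.** *The halving filter is stable, has loss $2$, and satisfies $\gamma(S')\le\Gamma/2$.*

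*Proof.* Raising a survivor's value adds a constant to (3) near $y$, so stability follows from Claim 4.1. The congestion bound follows from Claim 4.2. Comparing $y$ with the zero vector gives $\|y\|\le2u(S)/\Gamma=2\,u\cdot e_S$. By (2), $\mathrm{OPT}(u,S\setminus S')\le\|y\|$. ∎

### 4.2 Why larger steps need a new idea

It is tempting to replace $\Gamma/2$ in (3) by $\Gamma/J$ for a large $J$. The obstacle is ties. Take one constraint in which every agent has size $1$. Give a $2/J$ fraction of the agents value $N^4$, and the others value $N^3$. The price is then exactly $N^4$, and everybody is discarded. We lose $N^4$, whereas $u\cdot e_S\le3N^4/J$.

We cannot simply keep the tied agents, because they determine the prices. Instead, we give a slight discount to a small sample $H$ and let the other agents hold the prices in place. Tied agents in $H$ then survive. Any fixed sample may miss the agents that matter, so we select $H$ from a family by maximizing a score.

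The score will have two properties. First, raising a bid by $\Delta$ raises no score by more than $\Delta$, and if the bidder is a survivor, it raises the winning score by exactly $\Delta$. This gives stability. Second, the score includes a bonus when the nearly tied agents of $H$ support a valuable fractional solution. This bounds the loss.

### 4.3 The sampling filter

Let $\lambda=\lceil\log_2N\rceil$ and $\Gamma_0=(2^{13}\lambda)^{12}$. Assume that $\Gamma=\gamma(S)\ge\Gamma_0$. Let $J$ be the largest power of two with $J^{12}\le\Gamma$. Then $J\ge2^{12}\lambda$ and $\Gamma\le J^{13}$. Set

$$K=\frac{\Gamma}{J},\qquad B=\frac{K}{J^6}\ge J^5,\qquad\varepsilon=\frac1{4J^6},\qquad\text{so that } B=4\varepsilon K.$$

**The samples.** Write $x|_H$ for $x$ with the columns of the agents outside $H$ set to zero.

**Claim 4.4.** *One can construct in polynomial time, without looking at the values, a nonempty family $\mathcal H$ of subsets of $S$ with the following properties.*

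1. *Every $H\in\mathcal H$ has $\gamma(H)\le JB/2$.*
2. *Let $x\ge0$ satisfy $Cx\le\mathbf 1$ and $Ax\le2K\mathbf 1$, and let $c\in\mathbb R_+^S$. Then some $H\in\mathcal H$ has $A(x|_H)\le B\mathbf 1$ and $c(H)\ge\varepsilon\,c(S)/2$.*

*Proof.* Let $k$ be the least even integer with $J^{k-7}\ge m$. Then $k\le J$ and $J^k\le mJ^9$.

By [1, 22], one can construct in time $\mathrm{poly}(M,2^t,1/\eta)$ a multiset of $M$-bit strings in which any $t$ coordinates are within statistical distance $\eta$ of uniform. Give each agent $\log_2(1/\varepsilon)$ bits, and take $t=k\log_2(1/\varepsilon)$ and $\eta=\Gamma^{-k}$. The construction then takes time polynomial in $N$. Each string defines the set $H$ of agents whose bits are all zero. Let $\mathcal H$ consist of those sets with $\gamma(H)\le JB/2$.

Pick a string uniformly, and let $Z_i$ indicate that $i\in H$. We use the moment method, as in [6]. Suppose $t_i\in[0,1]$ and $\sum_it_i\le\mu/\varepsilon\le\Gamma$, where $\mu\ge J^4$. Expand $\mathbb E\big(\sum_it_i(Z_i-\varepsilon)\big)^k$.

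If the $Z_i$ were independent with mean $\varepsilon$, only terms in which every index is repeated would remain. Grouping these by the induced partition of the $k$ positions bounds their sum by $k^k\mu^{k/2}$. Almost-independence adds at most $2\eta\Gamma^k=2$. Therefore

$$\Pr\Big[\sum_it_iZ_i>2\mu\Big]\le\frac{k^k\mu^{k/2}+2}{\mu^k}\le2J^{-k}.$$

Apply this to each row, with $t_i$ equal to the load that agent $i$ puts on that row. Do so once for $x$, with $\mu=B/2$, and once for an assignment attaining $\gamma(S)$, with $\mu=JB/4$. Except with probability $4mJ^{-k}\le\varepsilon/8$, we have both $A(x|_H)\le B\mathbf 1$ and $\gamma(H)\le JB/2$.

Finally, $\mathbb E\,c(H)\ge(\varepsilon-\eta)c(S)\ge\frac34\varepsilon\,c(S)$. The exceptional event contributes at most $\varepsilon\,c(S)/8$ to this expectation, so some other outcome has $c(H)\ge\varepsilon\,c(S)/2$. ∎

**The bonus.** Let $\beta=1+J^{-3}$ and $\sigma=\beta^J$, so that $1+J^{-2}\le\sigma\le1+2J^{-2}$. Let $g$ be the least power of $\beta$ that is at least $2$. The integer powers of $g$ are called *levels*.

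The original valuations play no further role in this section, so we write $v_i$ for $u_i$ rounded down to a level. Thus $u_i/3\le v_i\le u_i$.

Define a sawtooth $\phi$ on $(0,\infty)$ by setting $\phi(\tau)=\tau/4$ and $\phi(\sigma\tau)=0$ for every level $\tau$, and interpolating linearly. For a level $v$, let $\phi_v(p)=\phi(p)$ if $p\le\sigma v$, and $\phi_v(p)=0$ otherwise. Put

$$f_v(p)=(v-p/\sigma)^++\phi_v(p).$$

The rising pieces of $\phi$ have slope $g/(4(g-\sigma))<0.6<1/\sigma$. The falling pieces have slope at least $-J^2/4$. The following properties result.

- **(P1)** The function $\phi_v$ is $(J^2/4)$-Lipschitz, and $0\le\phi_v(p)\le\min\{p,v\}/4$. If $4v/5\le p\le v$, then $\phi_v(p)\ge p/8$.
- **(P2)** For levels $v\le v'$, we have $f_{v'}(p)\le f_v(p)+v'-v$, with equality if $p\le\sigma v$.

The last part of (P1) holds because $\phi$ rises linearly from $0$ at $\sigma v/g\le0.55v$ to $v/4$ at $v$. The equality in (P2) is immediate. For $p>\sigma v$, note that $f_{v'}$ is nonincreasing, so $f_{v'}(p)\le f_{v'}(\sigma v)=v'-v$.

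**The regularizer.** The bonus is not convex in the prices. We compensate with an entropy term, which we make piecewise linear so that all computations are exact.

Let $L(t)=t\log_\beta t$, and let $\hat L$ interpolate $L$ linearly between consecutive powers of $\beta$. The slope of $\hat L$ on $[\beta^k,\beta^{k+1}]$ is $k+\beta/(\beta-1)$, so it jumps by $1$ at each power of $\beta$. Since $L''(t)=1/(t\ln\beta)$, the standard interpolation bound gives

$$0\le\hat L(t)-L(t)\le\frac{t}{4J^3}.\tag{4}$$

The slope of $f_v$ decreases only at levels. These are powers of $\beta$, and each decrease is less than $J^2$. This gives a third property.

- **(P3)** The function $f_v+J^2\hat L$ is convex.

Define $R(y)=J^2B\sum_rL(y_r)$, and define $\hat R$ in the same way using $\hat L$. For each column $j$, abbreviating $p_j=p_j(y)$, let

$$E_j(y)=J^2\Big[\sum_ra_{rj}\,p_j\hat L\Big(\frac{y_r}{p_j}\Big)+\hat L(p_j)-\sum_ra_{rj}\hat L(y_r)\Big]-\frac{p_j}{J}.$$

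With $L$ in place of $\hat L$, the bracket is identically zero. By (4), each of its three terms changes by at most $p_j/(4J^3)$. Hence

$$-2p_j/J\le E_j(y)<0.\tag{5}$$

So $E_j$ is numerically small. Its purpose is to transfer convexity from the rows to the column $j$.

**The score.** Each $H\in\mathcal H$ defines a zero-sum game. The minimizer picks prices $y$ in $Y=[1,N^6]^m$. The maximizer picks $w$ in

$$W_H=\{w\ge0:\ w=w|_H,\ \ Aw\le B\mathbf 1,\ \ Cw\le\mathbf 1\}.$$

The payoff is

$$
\begin{aligned}
F_H(y,w)={}&K\|y\|+\hat R(y)+\sum_{i\in S\setminus H}(v_i-\pi_i)^+\\
&+\sum_{i\in H}\Big[(1-w(C_i))\Big(v_i-\frac{\pi_i}{\sigma}\Big)^++\sum_{j\in C_i}w_j\big(f_{v_i}(p_j)+E_j\big)\Big],
\end{aligned}
$$

where $\pi_i$, $p_j$ and $E_j$ are evaluated at $y$.

**Claim 4.5.** *The payoff is convex in $y$ and affine in $w$. The value of the game and the lexicographically smallest optimal strategies can be computed exactly in polynomial time.*

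*Proof.* Combine $\hat R$ with the terms $-J^2a_{rj}\hat L(y_r)$ of the $E_j$. This gives $J^2\sum_r(B-(Aw)_r)\hat L(y_r)$, whose coefficients are nonnegative on $W_H$. What remains of the term of a column $j\in C_i$ is $w_j$ times

$$(f_{v_i}+J^2\hat L)(p_j)+J^2\sum_ra_{rj}\,p_j\hat L(y_r/p_j)-p_j/J.$$

This is convex by (P3), and because the perspective of a convex function is convex. The other terms are convex because $\pi_i$ is concave.

Thus $F_H$ is a combination of convex piecewise linear functions of $y$, with coefficients that are affine in $w$ and nonnegative on $W_H$. On $Y$, all arguments of $\hat L$ and $f_v$ lie in $[N^{-7},N^7]$. So each of these functions is a maximum of polynomially many affine functions, with rational coefficients of polynomial size. Introducing a variable that bounds each function from above yields a bilinear game over explicit polyhedra. Its value and optimal strategies are given by linear programs. ∎

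---

**Algorithm 2** Sampling-Filter$(S,u)$

1. Round the values down to levels, and construct $\mathcal H$.
2. Let $H$ be the first set in $\mathcal H$ that maximizes $\mathrm{score}(H)=\min_y\max_wF_H(y,w)$.
3. Let $y^*$ and $w^*$ be the lexicographically smallest optimal strategies in the game of $H$.
4. **Return** $z=Cw^*/B$ and
$$S'=\{i\in S\setminus H:\pi_i(y^*)<v_i\}\ \cup\ \{i\in H:\pi_i(y^*)<\sigma v_i\}.$$

---

### 4.4 Analysis of the sampling filter

**Theorem 4.6.** *On inputs with $\Gamma\ge\Gamma_0$, the sampling filter is stable, has loss $768$, and satisfies $\gamma(S')\le\Gamma^{25/26}$.*

*Proof.* We begin with an observation, valid for every $y\in Y$.

> $(\ast)$ If $w$ maximizes $F_H(y,\cdot)$ and $w_j>0$ for a column $j\in C_i$, then $p_j(y)<\sigma v_i$.

Otherwise $f_{v_i}(p_j)=0$ and $E_j<0$, so setting $w_j=0$ would increase the payoff. It follows from $(\ast)$ that $z$ is supported on $S'$. Clearly $z\in P$. The rest of the proof consists of four claims.

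**Claim I: the filter is stable.** Let a survivor $i$ raise its value, so that $v_i$ grows by $\Delta\ge0$. The parameters and the family $\mathcal H$ are unchanged. Denote the new payoffs by $F'$. By (P2), in the game of every sample we have $F'\le F+\Delta$ pointwise. So no score grows by more than $\Delta$.

Consider the selected sample $H$, and let $y$ be close to $y^*$. If $i\notin H$, then $\pi_i(y)<v_i$, so $F'_H(y,w)=F_H(y,w)+\Delta$ for all $w$. If $i\in H$, then $\pi_i(y)<\sigma v_i$. By $(\ast)$ and (P2), the same equality holds for every $w$ that maximizes $F_H(y,\cdot)$. In both cases,

$$\max_wF'_H(y,w)=\max_wF_H(y,w)+\Delta\qquad\text{for } y \text{ near }y^*.$$

By Claim 4.1, $y^*$ is unchanged, and $\mathrm{score}(H)$ grows by exactly $\Delta$. Hence $H$ is selected again, and $S'$ is unchanged.

It remains to consider $w^*$. A strategy $w$ is optimal exactly when it maximizes $F_H(y^*,\cdot)$ and $y^*$ minimizes $F_H(\cdot,w)$. The functions $F_H(y^*,\cdot)$ and $F'_H(y^*,\cdot)$ have the same maximizers. Indeed, $F'_H\le F_H+\Delta$, with equality at the maximizers of the former.

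Fix such a maximizer $w$. The inequalities in $(\ast)$ and in the definition of $S'$ are strict, so $F'_H(\cdot,w)=F_H(\cdot,w)+\Delta$ near $y^*$. By convexity, $y^*$ minimizes one of these functions if and only if it minimizes the other. Thus the set of optimal strategies $w$ is unchanged, and so is $w^*$.

**Reference prices.** For the remaining claims, we compare the games with a function that does not depend on the sample:

$$G(y)=K\|y\|+R(y)+\sum_{i\in S}(v_i-\pi_i(y))^+.$$

Let $y^\circ$ minimize $G$ on $Y$, and put $\rho=\|y^\circ\|$. Since $K\rho\le G(y^\circ)\le G(\mathbf 1)\le2N^5$, we have $\rho\le N^5$. So the upper bounds defining $Y$ are slack at $y^\circ$. Also, throughout $Y$,

$$0\le\partial_rR(y)\le2J^5B(6\ln N+1)\le K.\tag{6}$$

The optimality conditions at $y^\circ$ provide a vector $x^\circ\ge0$ with the following properties.

- It is supported on cheapest columns of agents $i\in S$ with $\pi_i(y^\circ)\le v_i$.
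- We have $x^\circ(C_i)\le1$, with equality if $\pi_i(y^\circ)<v_i$.
- We have $(Ax^\circ)_r\le K+\partial_rR(y^\circ)$, with equality if $y_r^\circ>1$.

In particular,

$$Ax^\circ\le2K\mathbf 1,\qquad\sum_{i\in S}x^\circ(C_i)\,\pi_i(y^\circ)=y^\circ\cdot Ax^\circ\ge K(\rho-m).\tag{7}$$

Define

$$G^\circ(y)=K\|y\|+R(y)+\sum_{i\in S}\sum_{j\in C_i}x_j^\circ\,(v_i-p_j(y)).$$

Then $G^\circ\le G$, with equality at $y^\circ$. The first-order term of $G^\circ$ at $y^\circ$ is nonnegative on $Y$, by the third property of $x^\circ$. Moreover, $\partial_r^2G^\circ(y)\ge J^5B/y_r$, and the mixed derivatives vanish. Write $d(y)=\|y-y^\circ\|/\rho$. Taylor's theorem and the Cauchy–Schwarz inequality give

$$G^\circ(y)-G(y^\circ)\ \ge\ J^5B\sum_r\frac{(y_r-y_r^\circ)^2}{2\max\{y_r,y_r^\circ\}}\ \ge\ B\rho\,\frac{J^5d(y)^2}{2(1+d(y))}.\tag{8}$$

Let $\Phi(y,w)=\sum_{i\in S}\sum_{j\in C_i}w_j\,\phi_{v_i}(p_j(y))$ denote the total bonus. By (P1), it is at most $B\|y\|/4$ for $w\in W_H$. For every sample, we have

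$$G(y)\le F_H(y,0)\qquad\text{and}\qquad F_H(y,w)\le G(y)+\Phi(y,w)+\frac{2B\|y\|}{J}.\tag{9}$$

The first inequality is immediate. For the second, use $p_j\ge\pi_i$ and $E_j<0$. The discount then adds at most $(\sigma-1)\sum_{i\in H}\pi_i(y)$, which is at most $B\|y\|/J$ by (1) and Claim 4.4. By (4), replacing $R$ by $\hat R$ adds at most $B\|y\|/(4J)$. As a consequence of (9),

$$G(y)\le\max_wF_H(y,w)\le G(y)+B\|y\|/2.\tag{10}$$

**Claim II: $d(y^*)\le J^{-2}$.** By (10), $G(y^*)\le\mathrm{score}(H)\le G(y^\circ)+B\rho/2$. Together with (8), this gives $d^2/(1+d)\le J^{-5}$ for $d=d(y^*)$. Hence $d<1$, and so $d^2\le2J^{-5}\le J^{-4}$. In particular, $\|y^*\|\le2\rho\le2N^5$.

**Claim III: $\gamma(S')\le4K\le\Gamma^{25/26}$.** Write

$$\max_wF_H(y,w)=Q(y)+\sum_{i\in S\setminus H}(v_i-\pi_i(y))^+.$$

The function $Q$ is convex, by the proof of Claim 4.5. By (10), it exceeds $K\|y\|+R(y)+\sum_{i\in H}(v_i-\pi_i(y))^+$ by an amount in $[0,B\|y\|/2]$.

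Take $h\ge0$ with $\|h\|=\|y^*\|$. Then $y^*+h\in Y$, and (6) gives

$$Q(y^*+h)-Q(y^*)\le(2K+B)\|h\|\le3K\|h\|.$$

By Claim 4.2, $\gamma(S'\setminus H)\le3K$. Adding $\gamma(H)\le JB/2\le K$ yields $\gamma(S')\le4K$. Finally, $4K\le\Gamma/\sqrt J\le\Gamma^{25/26}$.

**Claim IV: the loss is at most $768$.** Every discarded agent has $u_i\le3v_i\le3\pi_i(y^*)$. By (2) and Claim II,

$$\mathrm{OPT}(u,S\setminus S')\le3\|y^*\|\le6\rho.$$

It thus suffices to show that $u\cdot e_{S'}$ or $u\cdot z$ is at least $\rho/128$.

By Claim III, some agent $i$ is discarded. It satisfies $N^3/3\le v_i\le\pi_i(y^*)\le\|y^*\|\le2\rho$, so $\rho\ge2m$. The sum in (7) is therefore at least $K\rho/2$. Call an agent with $x^\circ(C_i)>0$ *strong* if $\pi_i(y^\circ)<4v_i/5$, and *marginal* otherwise. One of these two classes contributes at least $K\rho/4$ to that sum.

*Case 1: the strong agents contribute at least $K\rho/4$.* Their total value is then at least $K\rho/4$. A discarded strong agent $i$ has $x^\circ(C_i)=1$, and $p_j(y^*)\ge v_i$ for all $j\in C_i$. Hence

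$$v_i/5\le\sum_{j\in C_i}x_j^\circ\,\big|p_j(y^*)-p_j(y^\circ)\big|.$$

By (7) and Claim II, the right-hand sides sum to at most $2K\|y^*-y^\circ\|\le2K\rho/J^2$. So the discarded strong agents have total value at most $10K\rho/J^2$, which leaves $v(S')\ge K\rho/5$. Claim III now gives $u\cdot e_{S'}\ge\rho/20$.

*Case 2: the marginal agents contribute at least $K\rho/4$.* Put $c_i=x^\circ(C_i)\,\phi_{v_i}(\pi_i(y^\circ))$. By (P1), $c(S)\ge K\rho/32$. Apply Claim 4.4 to $x^\circ$ and $c$. We obtain $H^\circ\in\mathcal H$ such that $w^\circ=x^\circ|_{H^\circ}$ lies in $W_{H^\circ}$, and

$$\Phi(y^\circ,w^\circ)=c(H^\circ)\ge\varepsilon K\rho/64=B\rho/256.$$

We bound the payoff of $w^\circ$ against an arbitrary $y\in Y$. For $i\notin H^\circ$, use $(v_i-\pi_i)^+\ge\sum_{j\in C_i}x_j^\circ(v_i-p_j)$. For $i\in H^\circ$, use $f_{v_i}(p_j)\ge v_i-p_j+\phi_{v_i}(p_j)$ and (5). Since $\hat R\ge R$ and $Aw^\circ\le B\mathbf 1$, we get

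$$F_{H^\circ}(y,w^\circ)\ge G^\circ(y)+\Phi(y,w^\circ)-2B\|y\|/J.$$

Let $d=d(y)$. Then $\|y\|\le(1+d)\rho$. By (P1), $\Phi(y,w^\circ)\ge\Phi(y^\circ,w^\circ)-J^2B\rho\,d/4$. Combining these bounds with (8) gives

$$F_{H^\circ}(y,w^\circ)\ge G(y^\circ)+B\rho\Big[\frac1{256}-\frac2J+\frac{J^5d^2}{2(1+d)}-J^2d\Big].$$

For $d\le1$, the last two terms sum to at least $J^5d^2/4-J^2d\ge-1/J$. For $d\ge1$, their sum is nonnegative. Therefore

$$\mathrm{score}(H)\ge\mathrm{score}(H^\circ)\ge G(y^\circ)+B\rho\Big(\frac1{256}-\frac3J\Big).$$

On the other hand, $w^*$ is optimal in the game of $H$, so (9) gives

$$\mathrm{score}(H)\le F_H(y^\circ,w^*)\le G(y^\circ)+\Phi(y^\circ,w^*)+2B\rho/J.$$

Since $J\ge2^{12}$, these two bounds imply $\Phi(y^\circ,w^*)\ge B\rho/512$. By (P1), $\Phi(y^\circ,w^*)\le v\cdot(Cw^*)/4$. Hence $u\cdot z\ge v\cdot z\ge\rho/128$. ∎

### 4.5 Putting the filters into the framework

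*Proof of Theorem 1.1.* Use the sampling filter when $\gamma(S)\ge\Gamma_0$, and the halving filter otherwise. This choice does not depend on the values. By Theorems 4.3 and 4.6, the combined filter is stable and has loss $768$.

Each sampling call multiplies $\log_2\gamma(S)$ by at most $25/26$, starting from at most $\lambda$. So there are at most $26\ln\lambda+1$ sampling calls. They are followed by at most $\log_2\Gamma_0+1$ halving calls. The depth is therefore at most

$$T=38\lceil\log_2\lambda\rceil+158=O(\log\log N).$$

The result follows from Theorems 3.2 and 2.2. ∎

## 5 Applications

### 5.1 Unification without monotonicity

Suppose the columns of a program are partitioned into $k$ classes. Suppose also that the sub-program on class $t$ has, over all valuations, integrality gap at most $d_t$ and a deterministic polynomial-time $c_t$-approximation algorithm. Azar and Gamzu [2] obtain a monotone algorithm with ratio $\sum_tc_td_t$ under two further hypotheses: each sub-algorithm is monotone, and all columns of an agent belong to one class. Both can be removed.

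**Corollary 5.1.** *For any partition of the columns, and any such sub-algorithms with known $c_t$ and $d_t$, there is a deterministic polynomial-time truthful mechanism with approximation ratio $O\big(\log\log N\cdot\sum_tc_td_t\big)$.*

*Proof.* The fractional optimum is at most the sum of the fractional optima of the classes. The optimum of class $t$ is at most $c_td_t$ times the value found by its algorithm. So returning the best of the $k$ solutions is a $(\sum_tc_td_t)$-verifier. Apply Theorem 1.1. ∎

### 5.2 Scheduling and geometric packing

In each of the following problems, the objects are public and the values are private. Theorem 1.1 yields a deterministic truthful mechanism with the stated ratio.

**Split intervals with choices.** Each of the $n$ columns is a union of at most $t$ closed intervals on a line, and the selected columns must be disjoint. Place a constraint at every right endpoint. If two columns intersect, then one contains a right endpoint of the other.

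Fix a fractional solution. By averaging, every nonempty set of columns in its support contains a column whose conflicts in that set have fractional weight at most $2t+1$. Here the conflicts include the column itself and the other columns of its agent. The fractional local ratio algorithm of Bar-Yehuda et al. [5] turns this property into a $(2t+1)$-verifier. The resulting ratio is $O(t\log\log(tn))$.

**Pseudo-disks.** Each agent wants one pseudo-disk, and the selected ones must be disjoint. The derandomized rounding of Chan and Har-Peled [10] is an $O(1)$-verifier for a program with polynomially many constraints. The resulting ratio is $O(\log\log\ell)$.

**Rectangles.** For axis-parallel rectangles, Chalermsook and Walczak [9] give a deterministic $O(\log\log\ell)$-verifier for the program with $O(\ell^2)$ clique constraints. The resulting ratio is $O((\log\log\ell)^2)$.

We do not know whether the factor $\log\log N$ in Theorem 1.1 can be replaced by a constant. Our proof also uses the explicit list of rows and columns, and we leave open the case of programs with exponentially many of either.
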